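# A short proof of the generalized representer theorem for kernel sum-of-squares

Claude

*Autonomous unpublished manuscript*

**Table of Contents**

1. Introduction
   1. Conformal prediction
   2. Kernel sum-of-squares
2. The learning problem
3. Comparison with earlier proofs
4. Conclusion
5. References and appendix

## 1. Introduction

### Motivation: computing asymmetric prediction bands

Allain et al. (2026) learn the two sides of a prediction band by optimizing over positive operators, one for each side. Their **generalized representer theorem** makes this computable: it shows that an optimum exists and is described by $n\times n$ matrices.

Earlier results of this kind fall into three groups:

- **Existence assumed.** Abernethy et al. (2009, Theorem 3) and Wong and Zhang (2017, Theorem 1) handle general spectral regularizers, provided that a minimizer exists.
- **Elastic net.** Muzellec et al. (2021, Theorem 2) obtain existence for this particular regularizer.
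- **Full generality.** Marteau-Ferey et al. (2020) obtain existence for spectral regularizers on one space, and Allain et al. (2026) on several. Both first establish properties of the regularizer as a function of an operator.

This note proves the full theorem by **optimizing directly over the weights and the squared functions** of a finite sum of squares. In these variables, semi-continuity, boundedness and positivity can be read off the formulas. A single identity, evaluated at two kinds of vectors, then shows that the best finite sum is optimal among all operators.

### 1.1. Conformal prediction

Take pre-training data $(X_i,Y_i)_{i\le n}$, a predictor $\widehat m$ and two non-negative functions $f_{\rm low},f_{\rm up}$. Split conformal prediction computes a correction $\widehat q_\alpha$ on separate calibration data and returns

$$\widehat C(X)=\big[\widehat m(X)-f_{\rm low}(X)-\widehat q_\alpha,\ \widehat m(X)+f_{\rm up}(X)+\widehat q_\alpha\big].$$

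The representer theorem concerns the fitting of $f_{\rm low}$ and $f_{\rm up}$, so the data are fixed from now on.

### 1.2. Kernel sum-of-squares

Let $\mathcal H$ be a real reproducing kernel Hilbert space (RKHS) with kernel $k$ and feature map $\phi$. Thus $u(X)=\langle u,\phi(X)\rangle$ and $k(X,X')=\langle\phi(X),\phi(X')\rangle$. Write $uv^\top$ for the operator $w\mapsto\langle v,w\rangle u$. Let $\mathcal S_+(\mathcal H)$ be the set of bounded self-adjoint positive semi-definite (PSD) operators, and $\mathbb S_+^n$ the set of PSD $n\times n$ matrices.

**Definition 1 (Marteau-Ferey et al. 2020).** The kernel sum-of-squares (kSoS) function of $\mathcal A\in\mathcal S_+(\mathcal H)$ is

$$f_{\mathcal A}(X)=\langle\phi(X),\mathcal A\phi(X)\rangle.$$

**Assumption 1 (Marteau-Ferey et al. 2020).** The regularizer is

$$\Omega(\mathcal A)=\begin{cases}\sum_j q(\sigma_j)&\text{if $\mathcal A$ is compact, with eigenvalues $\sigma_j$,}\\+\infty&\text{otherwise.}\end{cases}$$

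Eigenvalues are counted with multiplicity, and the sum may be infinite. The function $q:\mathbb R_+\to\mathbb R_+$ is non-decreasing and lower semi-continuous, with $q(0)=0$ and $q(t)\to+\infty$ as $t\to+\infty$.

NB: $q$ may be non-convex and discontinuous. The elastic net $\lambda_1\|\mathcal A\|_\star+\lambda_2\|\mathcal A\|_{\rm F}^2$ corresponds to $q(t)=\lambda_1t+\lambda_2t^2$.

## 2. The learning problem

### Penalized kSoS

With residuals $r_i=Y_i-\widehat m(X_i)$ and $b\ge0$, the problem of Allain et al. (2026) is

$$\begin{aligned}\inf_{\substack{\mathcal A_{\rm low}\in\mathcal S_+(\mathcal H_{\rm low})\\ \mathcal A_{\rm up}\in\mathcal S_+(\mathcal H_{\rm up})}}\quad&\frac bn\sum_{i=1}^n\big(f_{\mathcal A_{\rm low}}(X_i)+f_{\mathcal A_{\rm up}}(X_i)\big)+\Omega_{\rm low}(\mathcal A_{\rm low})+\Omega_{\rm up}(\mathcal A_{\rm up})+\mathcal P\\ \text{s.t.}\quad&f_{\mathcal A_{\rm low}}(X_i)\ge-r_i,\qquad f_{\mathcal A_{\rm up}}(X_i)\ge r_i,\qquad i\le n.\end{aligned}\tag{1}$$

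The term $\mathcal P$ discourages asymmetry. It takes one of two forms, with non-negative coefficients:

- **Training set penalty:** $\frac{\lambda_{\rm pen}}n\sum_i\big(f_{\mathcal A_{\rm low}}(X_i)-f_{\mathcal A_{\rm up}}(X_i)\big)^2$.
- **Operator penalty**, when the two kernels coincide: $\lambda_{\rm pen1}\|\mathcal A_{\rm low}-\mathcal A_{\rm up}\|_\star+\lambda_{\rm pen2}\|\mathcal A_{\rm low}-\mathcal A_{\rm up}\|_{\rm F}^2$.

### Generalized representer theorem

Consider $p$ RKHSs $\mathcal H_s$, with kernels $k_s$ and feature maps $\phi_s$. The spaces may be unrelated, and their kernel matrices may be singular.

**Theorem 1 (Allain et al. 2026; Theorem 2 of their talk).** *Suppose that $L:\mathbb R^{n\times p}\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous and bounded below, and that each $\Omega_s$ satisfies Assumption 1 with its own function $q_s$. Then*

$$J(\mathcal A_1,\dots,\mathcal A_p)=L\Big(\big(f_{\mathcal A_s}(X_i)\big)_{i,s}\Big)+\sum_{s=1}^p\Omega_s(\mathcal A_s)$$

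*attains its infimum over $\mathcal S_+(\mathcal H_1)\times\dots\times\mathcal S_+(\mathcal H_p)$ at operators*

$$\mathcal A_s^\star=\sum_{i,j=1}^n\mathbf B_{sij}\,\phi_s(X_i)\phi_s(X_j)^\top,\qquad\mathbf B_s\in\mathbb S_+^n.$$

*The corresponding functions are $f_{\mathcal A_s^\star}(X)=\sum_{i,j}\mathbf B_{sij}\,k_s(X,X_i)k_s(X,X_j)$.*

### Proof

Let $\mathcal H_s^n=\operatorname{span}\{\phi_s(X_i):i\le n\}$, of dimension $d_s$. A *candidate* $(\mu,u)$ consists, for each $s$, of weights $\mu_{s1}\ge\dots\ge\mu_{sd_s}\ge0$ and an orthonormal basis $u_{s1},\dots,u_{sd_s}$ of $\mathcal H_s^n$.

A candidate defines the PSD operators $\sum_l\mu_{sl}u_{sl}u_{sl}^\top$, whose non-zero eigenvalues are the non-zero weights. The value of $J$ at these operators is therefore

$$F(\mu,u)=L\Big(\big(\textstyle\sum_l\mu_{sl}\,u_{sl}(X_i)^2\big)_{i,s}\Big)+\displaystyle\sum_{s,l}q_s(\mu_{sl}).\tag{2}$$

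**1. There is a best candidate.**

The candidates form a non-empty closed subset of a finite-dimensional space. The function $F$ is lower semi-continuous, because $L$ and the $q_s$ are and their arguments are polynomials in $(\mu,u)$.

On a sublevel set $\{F\le c\}$ we have $q_s(\mu_{sl})\le c-\inf L$, which bounds the weights, and the $u_{sl}$ have norm one. Hence the sublevel sets are compact, and $F$ has a minimizer $(\mu^\star,u^\star)$. (If $F\equiv+\infty$, take any candidate.)

**2. No tuple of operators does better.**

Take a tuple at which $J$ is finite, so that its operators are compact. Fix $s$ and drop it from the notation. Write the spectral decomposition $\mathcal A=\sum_{j\ge1}\sigma_je_je_j^\top$ with $\sigma_1\ge\sigma_2\ge\dots\ge0$, padded with $\sigma_j=0$ and $e_j=0$ if the rank is finite.

Diagonalizing the quadratic form of $\mathcal A$ on $\mathcal H^n$ gives weights $\mu_1\ge\dots\ge\mu_d\ge0$ and an orthonormal basis $u_1,\dots,u_d$ of $\mathcal H^n$ such that

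$$\sum_{j=1}^d\mu_j\langle v,u_j\rangle^2=\langle v,\mathcal Av\rangle=\sum_{j\ge1}\sigma_j\langle v,e_j\rangle^2\qquad\text{for all }v\in\mathcal H^n.\tag{3}$$

- Take $v=\phi(X_i)$. Then (3) reads $\sum_j\mu_ju_j(X_i)^2=f_{\mathcal A}(X_i)$.
- For $l\le d$, take a unit vector $v\in\operatorname{span}(u_1,\dots,u_l)$ orthogonal to $e_1,\dots,e_{l-1}$. One exists because $l-1$ homogeneous linear equations in $l$ unknowns have a non-zero solution. The left side of (3) is then at least $\mu_l$, and the right side is at most $\sigma_l$ by Bessel's inequality. Thus $\mu_l\le\sigma_l$. Since $q$ is non-decreasing and non-negative, $\sum_{l\le d}q(\mu_l)\le\Omega(\mathcal A)$.

Doing this for every $s$ gives a candidate with the same loss and no larger regularization:

$$J(\mathcal A_1,\dots,\mathcal A_p)\ge F(\mu,u)\ge F(\mu^\star,u^\star).$$

So the operators $\mathcal A_s^\star=\sum_l\mu_{sl}^\star u_{sl}^\star u_{sl}^{\star\top}$ minimize $J$.

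**3. Reading off the matrices.**

Write $u_{sl}^\star=\sum_i(\mathbf c_{sl})_i\,\phi_s(X_i)$ with $\mathbf c_{sl}\in\mathbb R^n$. Substitution gives both formulas of the theorem, with

$$\mathbf B_s=\sum_l\mu_{sl}^\star\,\mathbf c_{sl}\mathbf c_{sl}^\top\in\mathbb S_+^n.\qquad\blacksquare$$

### Application to the penalized problem

The same argument covers both penalties, although the operator penalty is not of the form allowed in Theorem 1.

**Corollary 2 (Allain et al. 2026).** *Let $\Omega_{\rm low}$ and $\Omega_{\rm up}$ be elastic nets, each with $\lambda_1\ge0$ and $\lambda_2>0$. Suppose that some feasible pair in (1) has finite cost. Then, for either penalty, (1) has exactly one solution, and it has the form given in Theorem 1.*

**Proof.** For $z,z'\in\mathbb R^n$, let $L(z,z')=\frac bn\sum_i(z_i+z_i')$ on the closed set where $z_i\ge-r_i$ and $z_i'\ge r_i$ for all $i$. Let $L=+\infty$ elsewhere. This loss is lower semi-continuous and non-negative.

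- **Training set penalty.** Add $\frac{\lambda_{\rm pen}}n\|z-z'\|^2$ to $L$ and apply Theorem 1.
- **Operator penalty.** Add $\mathcal P$ to $J$ and to $F$. It is a continuous non-negative function of the candidate, so Step 1 still holds. By (3), Step 2 replaces each $\mathcal A_s$ with $\Pi\mathcal A_s\Pi$, where $\Pi$ is the orthogonal projection onto the common space $\mathcal H^n$. The difference $D=\mathcal A_{\rm low}-\mathcal A_{\rm up}$ thus becomes $\Pi D\Pi$. Both the nuclear and Frobenius norms satisfy $\|\Pi D\Pi\|\le\|\Pi\|_{\rm op}^2\|D\|\le\|D\|$, so Step 2 still holds. Step 3 is unchanged.
- **Uniqueness.** The constraints and all terms of the cost are convex, and $\lambda_2>0$ makes the cost strictly convex where it is finite. Two distinct solutions would have a strictly better midpoint. $\blacksquare$

NB: a feasible pair of finite cost exists whenever all $k_s(X_i,X_i)$ are positive. Take large multiples of the orthogonal projections onto the $\mathcal H_s^n$.

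## 3. Comparison with earlier proofs

The closest proofs are those of Marteau-Ferey et al. (2020, Appendix B.3) and Allain et al. (2026, Theorem A.2 and Lemma A.3). In the outline given by Allain et al., one projects the operators onto the data subspaces, confines them to a Frobenius ball, and minimizes over that ball.

| What is needed | With operators as variables | With candidates as variables |
|---|---|---|
| Semi-continuity | Must be transferred from $q$ to $\Omega$, which requires control of eigenvalues as the operator varies | Visible in (2) |
| Boundedness | A bound on $\Omega$ is converted into a Frobenius bound | $q$ bounds each weight directly |
| PSD coefficient matrices | Must be recovered from the operator, even when the features are dependent | Given by the formula in Step 3 |
| Comparison with an arbitrary operator | The operator inequality $\Omega(\Pi\mathcal A\Pi)\le\Omega(\mathcal A)$ | The same inequality, proved in place from (3) |

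The saving comes from the direction of the change of variables. The map from weights and bases to operators is polynomial, and the proof never needs any regularity of the reverse map. It invokes no eigenvalue perturbation result, min–max theorem or earlier representer theorem. Beyond elementary Hilbert space geometry, it uses only the spectral theorem, which already underlies the definition of $\Omega$, and the attainment of lower semi-continuous minima on compact sets.

**Borrowed ideas.**

- Restriction to the data subspace is the common idea of all the representer theorems cited above. For spectral regularizers, it appears in Abernethy et al. (2009).
- The test vector in Step 2 comes from the classical dimension count behind Cauchy interlacing and the Courant–Fischer theorem (Ikebe et al. 1987; Horn and Johnson 2013, Chapter 4). The appendix shows that the resulting inequality is itself a consequence of Theorem 1.
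- Writing $f_{\mathcal A}$ as a weighted sum of squares is standard (see Allain et al. 2025, Remark 1). Optimizing over factors of a PSD matrix is familiar from numerical work (Burer and Monteiro 2003).

What this note adds is the use of weights and orthonormal bases as the variables of the existence proof.

## 4. Conclusion

### Contributions

- A **self-contained proof** of the generalized representer theorem under its original hypotheses, with no auxiliary lemma. The case $p=1$ gives the existence and representation result of Marteau-Ferey et al. (2020).
- A short derivation of existence, uniqueness and finite representation for **both symmetry penalties**.

The dual formulations, error bounds and coverage bound of Allain et al. (2026) are separate results and are not treated here.

## 5. References and appendix

### References

- Abernethy, J., F. Bach, T. Evgeniou and J.-P. Vert (2009). "A New Approach to Collaborative Filtering: Operator Estimation with Spectral Regularization". In: *Journal of Machine Learning Research* 10. arXiv: 0802.1430.
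- Allain, L., S. Da Veiga and B. Staber (2025). "Scalable and adaptive prediction bands with kernel sum-of-squares". In: *NeurIPS*. arXiv: 2505.21039.
- Allain, L., S. Da Veiga and B. Staber (2026). "Asymmetric conformal prediction with penalized kernel sum-of-squares". In: *ICML*. arXiv: 2601.22834. Also a talk at Curves and Surfaces 2026, Saint-Malo.
- Burer, S. and R. D. C. Monteiro (2003). "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization". In: *Mathematical Programming* 95.
- Horn, R. A. and C. R. Johnson (2013). *Matrix Analysis*. 2nd ed. Cambridge University Press.
- Ikebe, Y., T. Inagaki and S. Miyamoto (1987). "The monotonicity theorem, Cauchy's interlace theorem, and the Courant–Fischer theorem". In: *American Mathematical Monthly* 94.
- Marteau-Ferey, U., F. Bach and A. Rudi (2020). "Non-parametric Models for Non-negative Functions". In: *NeurIPS*. arXiv: 2007.03926.
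- Muzellec, B., F. Bach and A. Rudi (2021). *Learning PSD-valued functions using kernel sums-of-squares*. arXiv: 2111.11306.
- Wong, R. K. W. and X. Zhang (2017). *Nonparametric Operator-Regularized Covariance Function Estimation for Functional Data*. arXiv: 1701.06263.

### Appendix: the theorem contains the inequality of Step 2

This appendix is not used in the proof. It shows that any proof of the full theorem also yields the inequality $\mu_l\le\sigma_l$ for matrices.

**Proposition 3.** *Let $\mathcal A\in\mathbb S_+^N$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_N$. Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of its quadratic form on a $d$-dimensional subspace $E$. The statement of Theorem 1 implies that $\mu_l\le\sigma_l$ for all $l\le d$.*

**Proof.** Take $p=1$ and the linear kernel on $\mathbb R^N$. Choose a basis $w_1,\dots,w_d$ of $E$, and use the vectors $w_i+w_j$, $i\le j$, as data points. Let $L$ be zero at the vector of values of $f_{\mathcal A}$ on these points, and $+\infty$ elsewhere. Fix $l$ and set

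$$q(t)=\mathbf 1\{t>\sigma_l\}+\max(t-\sigma_1,0).$$

The hypotheses of Theorem 1 hold, and $J(\mathcal A)=\Omega(\mathcal A)\le l-1$.

The minimizer $\mathcal A^\star$ given by the theorem has range in $E$. Its loss is finite, so $f_{\mathcal A^\star}$ agrees with $f_{\mathcal A}$ at the data points. By polarization, the two quadratic forms agree on all of $E$. Hence

$$\sum_{j=1}^dq(\mu_j)=\Omega(\mathcal A^\star)\le l-1.$$

If $\mu_l>\sigma_l$, the first $l$ terms would each be at least $1$, a contradiction. $\blacksquare$
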